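# How many intervals must a data-adaptive change-point search check?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DAIS method of Anastasiou and Loizidou finds change-points by checking intervals that expand around the largest difference between consecutive observations. With minimum spacing $\delta$, it needs order $T/\delta$ checks on $T$ observations. In this paper, we determine how far any adaptive method can lower this count, when a check returns the maximum CUSUM and the largest difference on a chosen interval. We consider piecewise-constant signals in standard Gaussian noise, with at most $N$ change-points and jumps of size at least $\Delta$. The parameters are known and satisfy $\delta\ge32$, $7\le N\le T/(2\delta)$ and $\delta\Delta^2\ge C_0\log T$ for a large constant $C_0$. At error probability $1/T$, the optimal worst-case expected number of checks is, up to a factor $O(\log\log T)$,
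$$N+\frac{T}{\max\{\delta^2\Delta^2,\ e^{(1+o(1))u_*^2/4}\}},\qquad\text{where}\quad \sum_{k\ge0}\big(\Delta-(2k+1)u_*\big)_+^2=2\log (NT).$$
The exponential term is the contribution of the largest difference, and it is negligible for $\Delta\le(\log T)^{1/3}$. An example shows that the factor $\log\log T$ cannot be removed. The order $T/\delta$ is exactly the cost of the best non-adaptive method.

## 1 Introduction

Offline change-point detection aims to recover the number and the locations of abrupt changes in a recorded sequence. We work under the model
$$X_t=f_t+\epsilon_t,\qquad t=1,\dots,T, \tag{1}$$
where $f$ is piecewise-constant and the $\epsilon_t$ are independent $\mathcal N(0,1)$ variables. We write $N$ for an upper bound on the number of change-points, and $\delta$ and $\Delta$ for lower bounds on their spacings and jump sizes.

Many methods repeatedly choose an interval and maximize the CUSUM statistic over it. They fall into two groups. The first group fixes its intervals before seeing the data. WBS [5] and NOT [3] draw order $(T/\delta)^2$ of them, up to a logarithm, and SeedBS [10] needs order $T/\delta$ when $\delta$ is known. The second group lets the data choose, and includes WBS2 [6], Isolate-Detect [1] and DAIS [2]. DAIS starts each search at the largest consecutive difference and expands in steps of length $\lambda_T\le\delta/3$. It checks at most $\lceil T/\lambda_T\rceil+2N+1$ intervals, and this count is the basis of the computational comparison in [2, Section 4.1]. To our knowledge, no lower bound on this count covering all adaptive methods was available.

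Existing limits concern other resources. The signal strength needed for detection is studied in [4, 16]. Sample budgets when fresh observations can be requested are bounded in [7]. The closest work is optimistic search [11], which reduces the number of single split points at which the contrast is evaluated. It gives upper bounds, and leaves the trade-off with statistical performance open for multiple change-points.

In this paper, we prove a lower bound for every adaptive, randomized choice of intervals, and we give two algorithms that together attain it, up to a factor $\log\log T$ and a factor $1+o(1)$ in one exponent. Under the assumptions of Section 3, adaptivity can reduce the count from $T/\delta$ to $T/(\delta\Delta)^2$ when $N$ is small enough. For bounded jumps, none of this gain is due to the largest difference. For jumps of order $\sqrt{\log T}$, the largest difference can save a further power of $T$, and we identify the power. The answer depends on the correlation between neighboring differences, which is named in [2, Section 3.3] as an obstacle to analysis.

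Several tools come from earlier work. The link between CUSUM maximizers and convex hulls underlies [14]. Lemma 4(a) is a standard localization argument, compare [3], and Lemma 4(c) quantifies an observation of Venkatraman [15]. Following up weak evidence is the idea of distilled sensing [8]. Doubly exponential refinement and $\log\log$ lower bounds appear in adaptive sparse recovery [9, 13] and in source location on a path [12].

Section 2 describes the checks and the algorithms, and Section 3 states the results. Section 4 compares them with DAIS, and Section 5 concludes. The proofs are in Appendices A–C.

## 2 Methodology

### 2.1 Simple example

This subsection is heuristic. Let $f$ vanish except for a bump of height $\Delta$ on $\delta$ consecutive points. The bump lifts the partial sums by $\delta\Delta$, while the noise moves them by about $\sqrt\ell$ over $\ell$ points. The bump therefore leaves a trace on intervals of length up to about $\delta^2\Delta^2$. The trace may be too weak to declare a change-point, but it justifies a closer look. For $\Delta=1$ and $\delta=T^{1/4}$, this suggests $T^{1/2}$ checks in place of $T^{3/4}$.

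A second route is to inspect every difference larger than $u$, of which about $Te^{-u^2/4}$ are pure noise. A jump escapes only if the noise flattens it into a ramp of slope at most $u$. Shrinking the central difference is not enough, since this enlarges its neighbors. The cheapest such noise has squared norm $F(u)/2$, where
$$F(u)=\sum_{k\ge0}\big(\Delta-(2k+1)u\big)_+^2 .$$
One escaped jump is harmless, because a single check finds it once the adjacent change-points are known. Two consecutive jumps escape with probability about $e^{-F(u)/2}$, and there are up to $N$ such pairs. For error probability $1/T$, the critical level $u_*>0$ is the unique solution of
$$F(u_*)=2\log(NT). \tag{2}$$

### 2.2 Checking an interval

Write $(s,e]=\{s+1,\dots,e\}$, $S_t=X_1+\dots+X_t$ and $D_t=X_{t+1}-X_t$. For $s<b<e$, the CUSUM statistic is $|P_b|/w_b$, where
$$P_b=S_b-S_s-\frac{b-s}{e-s}(S_e-S_s),\qquad w_b=\sqrt{\frac{(b-s)(e-b)}{e-s}} .$$

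A *check* of $(s,e]$ returns the maximum $V$ of this statistic and its maximizer $b$. It also returns the location and the value of $\max_{s<t<e}|D_t|$. Ties go to the smallest index. A check may be *trimmed*, meaning that $b$ is restricted to a chosen subinterval.

A *method* sees the data only through checks, and may use earlier answers and independent randomness to choose the next one. DAIS is a method in this sense, as are the thresholded CUSUM procedures of [1, 3, 5, 10].

Our lower bounds allow a stronger operation. A *hull check* returns the largest difference together with the whole convex hull of $\{(t,S_t):s\le t\le e\}$. This determines the untrimmed check. Indeed, all the points lie in the convex region $\{|P|\le Vw\}$. If $V>0$, strict concavity of $w$ makes each maximizer an extreme point of that region, and hence a vertex of the hull. For the same reason, two hull checks determine a trimmed check.

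### 2.3 The two algorithms

Put $h=\lfloor\delta/16\rfloor$ and $z=\sqrt{8\log T}$. The *free set* is $(0,T]$ with $(b-2h,b+2h]$ removed for every estimate $b$ accepted so far. Its components are its maximal intervals. All intervals are clipped to $(0,T]$, and intervals with fewer than two points are discarded without a check. Checks are untrimmed unless stated otherwise.

**Algorithm 1 (largest differences).** Fix $\eta\in(0,1)$ and let $u=\sqrt{1-\eta}\,u_*$.

1. Check $(0,T]$. Whenever a check of $(s,e]$ returns $|D_t|>u$, list $t$ and check $(s,t]$ and $(t,e]$.
2. For each listed $t$, check $(t-2h,t+2h]$. Accept $b$ if $V>7z$ and no accepted estimate is within $h$ of $b$.
3. Check each component of the resulting free set once, and accept $b$ if $V>7z$.

The second algorithm ignores the differences. Call a check of an interval of length $\ell$ *loud* if $V\ge h\Delta/(4\sqrt\ell)$, and put $y(\ell)=64z^2\ell/(h\Delta)^2$. Let $\omega=1$ if trimming is allowed and $\omega=\log T$ otherwise.

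For a small absolute constant $c_0$, let $L_0$ be the largest number $2^kh$, $k\ge0$, not exceeding $\min\{T,\ c_0(h\Delta)^2/(1+\log\omega)\}$. Let $L_1\le L_0$ be the largest such number with $y(3L_1)\le2^{-10}$. The *cells* of level $\ell$ are the intervals $(i\ell,(i+1)\ell]$.

**Algorithm 2 (CUSUM only).** The algorithm aborts if it reaches $T^2$ checks.

1. *Screen.* All cells of level $L_0$ are active. For $\ell=L_0,L_0/2,\dots,2L_1$, check the union of each active cell with its two neighbors. If trimming is allowed, restrict $b$ to within $h$ of the cell. If the check is loud, make both halves of the cell active.
2. *Clear.* Take the active cells of level $L_1$ in turn. The *pending set* is the cell, extended by $h$ on each side and intersected with the free set. While it is nonempty, check one of its components. If the check is not loud, delete that component from the pending set. Otherwise zoom, accept the returned $b$, and remove $(b-2h,b+2h]$ from the free and pending sets.
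3. *Zoom (subroutine).* Let the last checked interval $I$ have length $\ell$ and maximizer $b$. If $\ell\le16h$, return $b$. Otherwise put $\rho=\lfloor\ell\,y(\ell)^{1/4}\rfloor$. Intersect $(b-\rho-h,b+\rho+h]$ with the component of the free set containing $I$, check the result, and repeat.

## 3 Theory

Let $\mathcal F$ be the class of signals with $N(f)\le N$ change-points $r_1<\dots<r_{N(f)}$, jumps $\Delta_j=|f_{r_j+1}-f_{r_j}|\ge\Delta$, and spacings $r_{j+1}-r_j\ge\delta$. Here $r_0=0$ and $r_{N(f)+1}=T$. We make two assumptions.

- **(B1)** The integers $\delta$ and $N$ satisfy $\delta\ge32$ and $7\le N\le T/(2\delta)$.
- **(B2)** $\delta\Delta^2\ge C_0\log T$, for a sufficiently large absolute constant $C_0$.

The second is the signal strength condition of [2]. Nothing is assumed about the location of the largest difference.

An output is *correct for $f$* if
$$\hat N=N(f)\quad\text{and}\quad |\hat r_j-r_j|\,\Delta_j^2\le192\log T\ \text{ for all } j. \tag{3}$$
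This is the form of the conclusion in [2, Theorem 1]. The lower bounds use only the weaker consequence that $\hat N=N(f)$ and all errors are below $\delta/2$.

A method is *valid* if, for each $f\in\mathcal F$, it is correct with probability at least $1-1/T$. Its *cost* is the supremum over $\mathcal F$ of its expected number of checks. We write $Q^*$ for the infimum of the costs of valid methods, with trimming allowed. Finally, for $|\eta|<1$, put
$$R_\eta=\max\big\{\delta^2\Delta^2,\ \exp\{(1+\eta)u_*^2/4\}\big\}.$$

Below, the positive constants $c,C$ and the meaning of "large $T$" depend at most on $\eta$.

### 3.1 The optimal number of checks

**Theorem 1.** *Let $\eta\in(0,1)$ and assume (B1) and (B2). For large $T$, every valid method, even one using hull checks, has cost at least $c\,(N+T/R_\eta)$.*

**Theorem 2.** *Let $\eta\in(0,1)$ and assume (B1) and (B2). For large $T$, both algorithms are valid.*

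*(i) Algorithm 1 has cost at most $C\big(N+T\exp\{-(1-\eta)u_*^2/4\}\big)$.*

*(ii) Algorithm 2 has cost at most $C\big(N\log\log T+T/(\delta\Delta)^2\big)$. Without trimming, the second term is multiplied by $\log\log T$.*

Choosing the algorithm with the smaller bound gives
$$c\Big(N+\frac T{R_\eta}\Big)\le Q^*\le C\Big(N\log\log T+\frac T{R_{-\eta}}\Big). \tag{4}$$
In particular, combining the two routes of Section 2.1 cannot do essentially better than the better one alone.

### 3.2 The value of the largest difference

**Lemma 1.** *The function $uF(u)$ is nonincreasing on $(0,\infty)$. Moreover, $u_*\le\Delta^3/(12\log(NT))$.*

*Proof.* For $(2m-1)u\le\Delta\le(2m+1)u$ we have $F(u)=m\Delta^2-2m^2\Delta u+m(4m^2-1)u^2/3$. Hence
$$(uF)'=m\big(\Delta-(2m-1)u\big)\big(\Delta-(2m+1)u\big)\le0 .$$
As $u\downarrow0$, the Riemann sum $uF(u)$ tends to $\frac12\int_0^\Delta(\Delta-x)^2dx=\Delta^3/6$. Now use (2). ∎

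**Corollary 1.** *Assume (B1) and (B2), and let $T\to\infty$.*

*(i) If $\Delta\le(\log T)^{1/3}$ and $N\log\log T\le T/(\delta\Delta)^2$, then $Q^*\asymp T/(\delta\Delta)^2$. This order is attained without the largest difference.*

*(ii) If $\delta=T^{a+o(1)}$, $N=T^{\nu+o(1)}$ and $\Delta^2/\log T\to\gamma\in(0,\infty)$, then*
$$\frac{\log Q^*}{\log T}\to\max\big\{\nu,\ 1-\max(2a,\beta)\big\},\quad\text{where}\quad\sum_{k\ge0}\big(\sqrt\gamma-2(2k+1)\sqrt\beta\big)_+^2=2(1+\nu).$$

*Proof.* In (i), Lemma 1 gives $u_*\le1/12$, so $R_{\pm\eta}=\delta^2\Delta^2$. In (ii), dividing (2) by $\log T$ gives $u_*^2/(4\log T)\to\beta$. Apply (4) and let $\eta\downarrow0$. ∎

For $\nu=0$, we have $\beta=(\sqrt\gamma-\sqrt2)^2/4$ when $\gamma\ge9/2$. As $\gamma$ decreases, more terms of the sum become positive, and $\beta\sim\gamma^3/576$ as $\gamma\downarrow0$. Thus every $\gamma>0$ gives a polynomial saving if $\delta$ and $N$ are subpolynomial.

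### 3.3 Non-adaptive methods and the iterated logarithm

**Theorem 3.** *Assume (B1) and (B2). For large $T$, the least cost of a valid method whose checks are chosen independently of the data is of order $T/\delta$. This holds with ordinary checks and with hull checks.*

**Theorem 4.** *Let $\delta=2^j$, $\Delta=1$, $T=\delta^4$ and $N=\delta^2$. For large $j$, every valid method, even one using hull checks, has cost at least $cN\log\log T$.*

In Theorem 4 we have $T/R_{\pm\eta}=N$. The factor $\log\log T$ in (4) is therefore necessary.

## 4 Computational complexity and practicalities

On a constant signal, and in the absence of false detections, DAIS adds at most $\lambda_T\le\delta/3$ points per check until it covers the data. Its cost is thus at least of order $T/\delta$, which by Theorem 3 is achievable without adaptivity. This order cannot be improved when $N\asymp T/\delta$. In the setting of Corollary 1(i), it exceeds the optimum by a factor of order $\delta\Delta^2$, which is at least of order $\log T$.

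Our algorithms use the parameters of the class. If only $\delta$ is known, as it must be to tune $\lambda_T$ in DAIS, Algorithm 2 can be run with $\Delta^2=C_0\log T/\delta$. Its cost is then $O(N\log\log T+T/(\delta\log T))$.

The number of checks is not the running time, since reading the data already takes $T$ operations. We have not optimized constants, and we make no claim about performance on short sequences.

## 5 Conclusions

Under (B1) and (B2), we have determined the number of interval checks needed for Gaussian changes in mean, to the precision of (4). Each check accounts for about $\delta^2\Delta^2$ observations through the CUSUM statistic, or about $e^{u_*^2/4}$ through the largest difference, and no choice of intervals does essentially better.

We have not removed the factor $1\pm\eta$ from the exponent, or decided whether untrimmed checks need the extra $\log\log T$ in Theorem 2(ii). Changes in slope are not covered.

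## Appendix A. Proofs of Theorem 1 and of the lower bound in Theorem 3

We work with hull checks. A check of $(s,e]$ *cuts* a window $W=(\alpha,\alpha']$ if $s$ or $e$ lies strictly between $\alpha$ and $\alpha'$. Each check cuts at most two of any family of disjoint windows.

**Lemma 2.** *Let two data sequences agree outside $W$ and at its first and last points. Suppose that they have the same sum over $W$ and give the same answer to the hull check of $W$. Then they give the same answer to every hull check that does not cut $W$.*

*Proof.* Such an interval contains $W$ or is disjoint from it. The partial sums agree outside $(\alpha,\alpha')$, and so do all differences not internal to $W$. ∎

Hence, for the same internal randomness, a method makes the same checks on both sequences up to and including the first that cuts $W$.

The proof has five steps. Step 1 gives the term $N$ and the lower bound in Theorem 3. Steps 2 and 3 insert a bump without changing any answer. Step 4 bounds the probability of this disguise, and Step 5 adds up the contributions of many bumps.

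**Step 1: masks.** On a window made of ten blocks of length $\delta$, a *mask* takes the values
$$0,\ \Lambda,\ \Lambda,\ -\Lambda,\ -\Lambda,\ -\Lambda,\ -\Lambda,\ \Lambda,\ \Lambda,\ 0 .$$
Its *marked* version adds $\Delta$ on block 5 and $-\Delta$ on block 6. The two versions have four and seven change-points, and the same sum.

In units of $(\delta,\Lambda\delta)$, the partial sums of the mask pass through $(1,0)$, $(3,2)$, $(7,-2)$ and $(9,0)$. Marking alters only the piece from $(4,1)$ to $(6,-1)$, which lies in the interior of the hull of these four points. Choose $\Lambda$ so large that, with probability at least $0.9$, marking changes neither the hull nor the largest difference of the noisy window.

Place unmarked masks in $\lfloor N/7\rfloor$ disjoint windows, which is possible by (B1). No output is correct both before and after one window is marked. By Lemma 2, each window therefore remains uncut with probability at most $0.1+2/T$. The cost is thus at least $cN$.

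For a non-adaptive method, apply this argument with a single mask, placed in turn in each of $\lfloor T/(10\delta)\rfloor$ disjoint windows. The probability that a window is cut does not depend on the signal, so the cost is at least $cT/\delta$.

**Step 2: the transformation.** Put $H=\delta\Delta$, so that $H^2\ge C_0\delta\log T$. Let $L=\lceil KR_\eta\rceil$, with $K$ a large absolute constant, and take $n=\lfloor T/L\rfloor$ disjoint windows of length $L$. If $n<N$, Step 1 already proves the theorem. Assume $n\ge N$, and set
$$\kappa=\eta/40,\qquad u=2\sqrt{(1-\kappa)\log L},\qquad v=(1-2\kappa)u .$$
All limits below are uniform in $N$, $\delta$ and $\Delta$. In particular $u\to\infty$.

We have $v^2\ge(1-5\kappa)(1+\eta)u_*^2\ge(1+\eta/4)^2u_*^2$. By Lemma 1,
$$F(v)\le\frac{2\log(NT)}{1+\eta/4}\le4\log T. \tag{5}$$

Let $m$ be the least positive integer with $(2m+1)v\ge\Delta$. If $m\ge2$, then $m\le\Delta$ and $mv\le2\Delta/3$, and Jensen's inequality gives $F(v)\ge m(\Delta-mv)^2\ge m\Delta^2/9$. In all cases, (5), (B1) and (B2) give
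$$m\le(36\log T)^{1/3},\qquad m\le\delta/4. \tag{6}$$

Fix a window $W=(\alpha,\alpha+L]$ and put $r=\alpha+\lfloor L/2\rfloor$. Its *bump* is $g=\Delta\mathbf 1_{(r,r+\delta]}$.

For $0\le k<m$, put $a_k=(\Delta-(2k+1)v)_+/2$. Let $q$ equal $a_k$ at $r-k$ and $r+\delta+1+k$, equal $-a_k$ at $r+1+k$ and $r+\delta-k$, and vanish elsewhere. Let $J$ be the set of these $4m$ positions. Then $g+q$ is nonnegative, has sum $H$, and has consecutive differences at most $v$ in absolute value. Also $\|q\|^2=F(v)$.

To cancel the sum, let $Z=(r+2\delta,\ r+2\delta+\lceil H^2\rceil]$ and define
$$\xi=q-\frac H{|Z|}\mathbf 1_Z,\qquad\text{so that}\quad\|\xi\|^2\le F(v)+1 .$$

Let $\Pi$ replace $x_t$ by $\bar x_J+\kappa(x_t-\bar x_J)$ for $t\in J$, where $\bar x_J$ is the average over $J$, and leave the other coordinates unchanged. This linear map is a contraction, preserves the sum, and has determinant $\kappa^{4m-1}$. Our transformation is
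$$\Psi x=\Pi x+g+\xi .$$
It preserves the sum over $W$. It changes partial sums only on $U=[t_0,t_1]$, where $t_0=r-m$ and $t_1=\max Z$. Note that $t_1-t_0\le2H^2$.

**Step 3: the transformation is invisible.** Let $x$ be standard Gaussian on $W$, with partial sums $S_t$. Let $J'$ be the set of at most $4m+4$ positions at which a consecutive difference can change under $\Psi$. Let $G$ be the event that the following four conditions hold.

1. $\langle\Pi x,\xi\rangle\le3\|\xi\|$.
2. On $J'$, the absolute differences of $x$ are at most $u$, and those of $\Pi x$ are at most $\kappa u$. Some other absolute difference of $x$ in $W$ exceeds $u$.
3. $\sum_{t\in J}|x_t|\le H/2$, and $|S_t-S_{t_0}|\le20H$ on $U$.
4. On each side of $U$ within $W$, the walk $S_t-S_{t_0}$ takes a value above $22H$ and a value below $-22H$.

Condition 1 has probability at least $0.99$.

For condition 2, the bound on $x$ fails with probability at most $(4m+4)L^{-(1-\kappa)}$, which tends to zero by (6) and $L\ge\log T$. At all but six positions of $J'$, the difference of $\Pi x$ is $\kappa$ times that of $x$. The remaining six are centered Gaussian variables of variance at most 2, and $\kappa u\to\infty$. To the left of $U$ there are at least $L/8$ independent differences, each exceeding $u$ in absolute value with probability at least $cL^{\kappa-1}/u$. So condition 2 has probability tending to one.

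Condition 3 has probability at least $0.99$ for large $T$, by Markov's inequality with (6) and by Kolmogorov's inequality.

Each side of $U$ has length at least $KH^2/3$. By the invariance principle, $K$ can be fixed so that, with probability at least $0.99$ for large $T$, the walks leaving both ends of $U$ each pass both levels $\pm42H$. Together with condition 3, this gives condition 4. Hence $\mathbb P(G)\ge0.9$.

On $G$, the differences of $\Psi x$ on $J'$ are at most $\kappa u+v+1\le u$. The largest difference in $W$ is therefore unchanged.

The partial sums of $\Pi x-x$ are at most $H$ in absolute value, and those of $g+\xi$ lie in $[0,H]$. On $U$, both the old and the new path thus stay within $22H$ of $S_{t_0}$. Both lie inside the hull of the four unchanged points from condition 4, so the hull of $W$ is unchanged. Lemma 2 therefore applies to $x$ and $\Psi x$.

**Step 4: change of measure.** Let $\phi$ be the standard Gaussian density on $\mathbb R^W$. For $x\in G$,
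$$\phi(\Psi x-g)\,\det\Pi\ \ge\ \phi(x)\,\kappa^{4m}\exp\big(-\tfrac12\|\xi\|^2-3\|\xi\|\big)\ \ge\ p\,\phi(x),\qquad p=(NT)^{-1+\eta/6}. \tag{7}$$
The last inequality holds for large $T$ by (5) and (6), since $(1+\eta/4)^{-1}\le1-\eta/5$.

For a set $A$ of windows, let $f_A$ be the sum of their bumps, and let $\mathbb P_A$ be the corresponding law. Take $W\notin A$, and let $E_W$ be the event that the data on $W$ lie in $G$, that $W$ is never cut, and that the output is correct for $f_A$. By Step 3, applying $\Psi$ to data in $E_W$ does not change the output. Changing variables and using (7),
$$\mathbb P_{A\cup\{W\}}(\text{output correct for }f_A)\ \ge\ p\,\mathbb P_A(E_W). \tag{8}$$

**Step 5: many bumps.** Put $M=\lfloor N/2\rfloor$, and suppose that a valid method has cost at most $n/20$. Let $|A|=M-1$. At least $n/2$ windows lie outside $A$, so on average they are cut with probability at most $0.2$. The average of $\mathbb P_A(E_W)$ over these windows is then at least $0.9-0.2-1/T\ge1/2$.

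Now average (8) over $A$ and $W$. Some set $B$ of $M$ windows must satisfy
$$\sum_{W\in B}\mathbb P_B(\text{output correct for }f_{B\setminus\{W\}})\ \ge\ \frac{Mp}2\ \ge\ \frac{(NT)^{\eta/6}}{6T}.$$
The events in this sum are disjoint, because bumps in different windows are more than $\delta$ apart. On each of them the output is incorrect for $f_B\in\mathcal F$. For large $T$, this contradicts validity. The cost therefore exceeds $n/20\ge cT/R_\eta$, which together with Step 1 proves Theorem 1. ∎

## Appendix B. Proofs of Theorem 2 and of the upper bound in Theorem 3

Take $C_0$ so large that $h\Delta^2\ge2^{20}z^2$. The interval $(s,e]$ *contains* $r$ if $s<r<e$, and *surrounds* $r$ if $s\le r-h$ and $r+h\le e$.

Let $\mathcal A$ be the event that $|\sum_{t\in I}\epsilon_t|\le z\sqrt{|I|}$ for all intervals $I$. A union bound gives $\mathbb P(\mathcal A^c)\le T^{-2}$. On $\mathcal A$, every CUSUM statistic is within $2z$ of its noiseless value. We need two lemmas.

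**Lemma 3.** *On an interval without change-points, $\mathbb P(V>x)\le C\log T\,e^{-x^2/32}$. If $b$ is kept at least one sixth of the length away from both ends, the factor $\log T$ can be dropped.*

*Proof.* Take the interval to be $(0,\ell]$ with $f=0$, and by symmetry let $b\le\ell/2$. Then
$$|P_b|/w_b\le\sqrt2\,\big(|S_b|/\sqrt b+|S_\ell|/\sqrt\ell\big).$$
By the Gaussian maximal inequality, $|S_b|/\sqrt b$ exceeds $x/\sqrt8$ for some $b\in(2^{i-1},2^i]$ with probability at most $2e^{-x^2/32}$. The term $|S_\ell|/\sqrt\ell$ obeys the same bound. There are $O(\log T)$ dyadic ranges, and $O(1)$ in the trimmed case. ∎

**Lemma 4.** *On $\mathcal A$, the following hold for a check of $(s,e]$, with $\ell=e-s$.*

*(a) If the interval contains no change-point, then $V\le2z$. Suppose that it contains exactly one, $r=r_j$, and that the check is untrimmed. If $V>7z$, then $|b-r|\Delta_j^2\le24z^2$. If the interval surrounds $r$, then $V>7z$.*

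*(b) If the interval surrounds a change-point $r$, and no split in $[r-h,r+h]$ is trimmed away, then the check is loud.*

*(c) If the check is untrimmed and $V\ge12z$, then $b$ is within $\ell\sqrt{2z/V}$ of a change-point contained in the interval.*

*Proof.* (a) The first claim is immediate. With one change-point, the noiseless maximum is $\Delta_jw_r$. If $r$ is surrounded, then $w_r^2\ge h/2$, so $V>7z$.

Let $\hat f$ be the least-squares fit on $(s,e]$ with one split, which is at $b$. Since $\hat f-f$ is constant on each of at most three intervals,
$$\|\hat f-f\|^2\le2\langle\epsilon,\hat f-f\rangle\le2\sqrt3\,z\,\|\hat f-f\|.$$
Hence $\|\hat f-f\|^2\le12z^2$. If $b>r$, then $\|\hat f-f\|^2\ge\Delta_j^2\min(r-s,b-r)/2$. On the other hand, $V>7z$ forces $\Delta_j^2(r-s)\ge\Delta_j^2w_r^2>25z^2$. Thus $\Delta_j^2(b-r)\le24z^2$. The case $b<r$ is symmetric.

(b) We have $|P_{r+h}-2P_r+P_{r-h}|\ge h\Delta-2z\sqrt h\ge h\Delta/2$. One of the three values is therefore at least $h\Delta/8$ in absolute value. Now use $P_s=P_e=0$ and $w\le\sqrt\ell/2$.

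(c) Let $d$ be the distance from $b$ to the nearest among $s$, $e$ and the contained change-points. The noiseless version of $P$ is affine on $[b-d,b+d]$, and it is bounded in absolute value by $(V+2z)w$. Therefore
$$\frac{V-2z}{V+2z}\le\frac{w_{b-d}+w_{b+d}}{2w_b}.$$
If $d$ is attained at $s$ or $e$, the right side is at most $1/\sqrt2$. This is impossible, as the left side is at least $5/7$. So $d$ is attained at a change-point.

Since $(w_{b-d}^2+w_{b+d}^2)/2=w_b^2-d^2/\ell$, the right side is at most $(1-4d^2/\ell^2)^{1/2}$. This gives $4d^2/\ell^2\le8z/V$. ∎

Estimates covered by Lemma 4(a) satisfy the bound in (3), and their errors are at most $h/2$. As long as all accepted estimates are of this kind, the components of the free set contain only undetected change-points, and each undetected change-point is surrounded by a component.

The proof now has three steps. Step 1 treats Algorithm 1, and Steps 2 and 3 treat Algorithm 2.

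**Step 1: Algorithm 1.** The first stage lists exactly the $t$ with $|D_t|>u$. If there are $n$ of them, the algorithm makes at most $4n+2$ checks in total. Since $\mathbb En\le N+Te^{-u^2/4}$, the cost is as claimed.

Call a change-point $r$ *hidden* if $|D_t|\le u$ whenever $|t-r|<h$. In that case
$$|X_{r+1+k}-X_{r-k}|\le(2k+1)u,\qquad k=0,\dots,h-1.$$
These variables are independent and Gaussian, with variance 2 and means at least $\Delta$ in absolute value. Hence
$$\mathbb P(r\text{ hidden})\le\exp\Big\{-\frac14\sum_{k<h}\big(\Delta-(2k+1)u\big)_+^2\Big\}.$$

If $(2h+1)u\ge\Delta$, the sum equals $F(u)$, which is at least $(2+\eta)\log(NT)$ by Lemma 1. Otherwise, Jensen's inequality bounds it below by $h\Delta^2/4$, which is also at least $(2+\eta)\log(NT)$. Different change-points involve disjoint observations. So some two consecutive change-points are both hidden with probability at most $N(NT)^{-1-\eta/2}$.

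Exclude this event and work on $\mathcal A$. Each interval of the second stage contains at most one change-point. By Lemma 4(a), that stage accepts every change-point that is not hidden, and it produces no spurious or repeated estimate. Each component of the free set then contains at most one change-point, which the third stage finds. The error probability is at most $T^{-1-\eta/2}+T^{-2}\le1/T$ for large $T$.

Running only the second stage, with $t$ ranging over all multiples of $h$, finds every change-point on $\mathcal A$. This proves the upper bound in Theorem 3.

**Step 2: screening.** On $\mathcal A$, Lemma 4(b) shows that every cell that includes a change-point becomes active. Since $L_0/L_1\le C\log T$, there are $O(\log\log T)$ levels.

At level $\ell$, at most $3N+4$ of the tripled cells contain a change-point or are clipped. By Lemma 3, each of the others is loud with probability at most $C\omega\exp\{-c(h\Delta)^2/\ell\}$. For $\ell=2^{-k}L_0$ and $c_0$ small, this is at most $Ce^{-2^k}$. The expected total number of active cells is therefore at most
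$$C\Big(N\log\log T+\frac T{L_0}\sum_{k\ge0}2^ke^{-2^k}\Big)\le C\Big(N\log\log T+\frac{T(1+\log\omega)}{\delta^2\Delta^2}\Big). \tag{9}$$

**Step 3: zooming and clearing.** Work on $\mathcal A$. A zoom starts from a loud interval in the free set whose length $\ell$ has $y=y(\ell)\le2^{-10}$. We show that these properties persist.

Loudness means that $V\ge2z/\sqrt y$, so $V\ge64z$. By Lemma 4(c), an undetected change-point lies within $\rho$ of $b$. The next interval surrounds it, and is loud by Lemma 4(b). When $\ell>16h$, its length satisfies $\ell'\le2\ell y^{1/4}+2h<\ell$.

If also $\ell'>16h$, then $\ell'\le\frac{16}7\ell y^{1/4}\le\ell y^{1/8}$, and so $y(\ell')\le y^{9/8}$. After $k$ such steps, the length has shrunk by a factor of at least $2^{10((9/8)^k-1)}$. The zoom therefore ends after $O(\log\log T)$ checks.

Its last interval has length at most $\delta$ and $V>7z$. By Lemma 4(a), it returns a new change-point with the accuracy in (3). In particular, there are at most $N$ zooms.

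While a change-point in the current cell is undetected, some pending component surrounds it. That component is loud and is never deleted. Hence all change-points are found.

Every check in the clearing stage that is not loud deletes a pending component. Each accepted estimate affects $O(1)$ extended cells, and adds at most one component to each. The number of these checks is thus at most the number of active cells plus $CN$.

On $\mathcal A$, the limit of $T^2$ checks is not reached for large $T$. The event $\mathcal A^c$ adds at most 1 to the expectation. Together with (9), this proves Theorem 2. ∎

## Appendix C. Proof of Theorem 4

Split $(0,T]$ into $\delta^2$ cells of length $\delta^2$. In each of the cells numbered $2,4,\dots,\delta^2-2$, choose $\theta$ uniformly and independently, and place a bump of height 1 on $(\theta,\theta+\delta]$. The resulting signal lies in $\mathcal F$. We show that each of these $N/2-1$ cells is cut by at least $c\log\log T$ checks on average, which proves the theorem.

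Step 1 reduces this to a claim about nested windows. Step 2 shows that the bump can be moved invisibly, and Step 3 proves the claim.

**Step 1: nested windows.** Fix one such cell and put $y_i=2^{-4^i}$. Let $k$ be the largest integer with $y_{k+2}\ge\delta^{-1/2}$, so that $k\ge c\log\log T$. For $i\le k+2$, let $W_i$ be the dyadic subinterval of the cell that has length $\delta^2y_i$ and includes $\theta$. Let $\tau_i$ be the index of the first check that cuts $W_i$, with $\tau_i=\infty$ if there is none.

The $\tau_i$ are nondecreasing. It suffices to prove that, for an absolute constant $i_0$ and large $T$,
$$\mathbb P(\tau_i<\tau_{i+2})\ge1/2,\qquad i_0\le i\le k. \tag{10}$$
Indeed, the even $i$ for which this event occurs give distinct checks that cut the cell.

**Step 2: moving the bump.** Fix $i$ and write $y=y_i$. Resample $\theta'$ uniformly from $W_{i+1}$, keeping the noise, the other bumps and the internal randomness. Call the new data $X'$.

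The two partial sum paths differ only on $U=[t_0,t_1]$, which is the closure of $W_{i+1}$ extended by $\delta$ to the right. Its length is at most $2\delta^2y^4$. Put
$$B=\delta y^{15/8},\qquad d_1=\lceil\delta^2y^{7/2}\rceil,\qquad d_2=\lceil\delta^2y^{5/4}\rceil .$$

For $i_0$ and $T$ large, the following hold simultaneously with probability at least $0.9$.

1. $U$ is farther than $d_2$ from both ends of $W_i$, and $|\theta-\theta'|>\delta$.
2. On $U$, the noise walk stays within $B$ of its value at $t_0$.
3. The noise walk rises by $3B$ within $d_1$ steps to the right of $t_1$. Read backwards, it falls by $3B$ within $d_1$ steps to the left of $t_0$.
4. Over $d_2$ steps from either end of $U$, the noise walk changes by at most $\delta$.
5. The largest difference in $W_i$ is the same for $X$ and $X'$.

The first condition fails with probability $O(y^{1/4}+\delta^{-1/2})$. Conditions 2–4 follow from Kolmogorov's inequality and the invariance principle, because $\delta y^2\ll B\ll\sqrt{d_1}$ and $\sqrt{d_2}\ll\delta$ as $y\to0$. For condition 5, at most four differences change, and these are bounded in probability. The maximum of the others diverges, as $|W_i|\ge\delta^{3/2}$.

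Measure heights from $S_{t_0}$. On $U$, both paths lie in $[-B,\delta+B]$. They share a point of height at least $\delta+2B$ that lies to the right of $U$ and within $2d_1$ of every point of $U$. They also share the point at $t_0-d_2$, of height at least $-\delta$. Over $U$, the chord joining these two points has height at least
$$\delta+2B-\frac{2d_1}{d_2}(2\delta+2B)>\delta+B,$$
since $d_1/d_2=O(y^{9/4})$.

Similarly, the chord from the low point in condition 3 to the point at $t_1+d_2$ has height below $-B$ over $U$. The hull of $W_i$ is therefore the same for both paths, and Lemma 2 applies to $W_i$.

**Step 3: proof of (10).** On the event of Step 2, the two runs make the same checks up to and including number $\tau_i$. If $\tau_i=\infty$, their outputs coincide. One output is then incorrect, because $|\theta-\theta'|>\delta$, and this has probability at most $2/T$.

Hence, with probability at least $0.8$, $\tau_i$ is finite and check number $\tau_i$ is also the first check to cut $W_i$ in the run on $X'$. Given $W_{i+1}$, the run on $X'$ is independent of $\theta$. Its first such check therefore cuts $W_{i+2}$ with probability at most $2|W_{i+2}|/|W_{i+1}|=2y^{12}$. It follows that $\mathbb P(\tau_i<\tau_{i+2})\ge0.8-2y^{12}\ge1/2$. ∎
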